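# A short proof of the prediction guarantee for $k$-degree neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Kuang and Zhang recently gave an oracle inequality for scale-regularized least squares over neural networks whose activations are homogeneous of degree $k>1$. We give a short proof of their theorem. One rescaling replaces their iterated Lipschitz estimates, and one integration along line segments replaces covering numbers and chaining. The proof also makes their condition "$n$ large enough" explicit. We show that the resulting threshold is necessary up to a logarithmic factor in the exponent, and that no threshold is needed for coordinatewise activations.

*Keywords:* $k$-degree neural networks; scale regularization; oracle inequality; Morrey's inequality

2020 Mathematics Subject Classification: Primary 62M45; Secondary 62G08, 60E15

## 1. Introduction

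Neural networks are commonly fitted by penalized least squares, and a basic statistical question is how large the penalty must be to suppress the noise. We study this question in the regression model

$$y_i=g_*(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with unknown $g_*\colon\mathbb R^d\to\mathbb R$ and fixed inputs $\mathbf x_i\in\mathbb R^d$. Random inputs independent of the noise are covered by conditioning. The candidate functions are the networks

$$g_\Omega(\mathbf x)=W^L\mathbf f^L(\cdots W^1\mathbf f^1(W^0\mathbf x)\cdots),\qquad \Omega=(W^L,\dots,W^0). \tag{1.2}$$

Here $L\ge1$, $W^l\in\mathbb R^{p_{l+1}\times p_l}$, $p_0=d$ and $p_{L+1}=1$. The activations $\mathbf f^l\colon\mathbb R^{p_l}\to\mathbb R^{p_l}$ need not act coordinatewise.

In [11], Taheri *et al.* introduce scale regularization and prove a prediction guarantee for globally Lipschitz activations under an $\ell_1$ constraint. In [1], Chen *et al.* treat a Frobenius constraint and locally Lipschitz activations of the following kind.

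**Definition 1.1.** A map $\mathbf f$ is *non-negative homogeneous of degree $k$* if $\mathbf f(c\mathbf z)=c^k\mathbf f(\mathbf z)$ for all $c\ge0$ and all $\mathbf z$. A network with such activations is a *$k$-degree network*.

The proof of their main result, [1, Theorem 3.1], has two parts. Four lemmas, taking about ten pages, bound the Lipschitz constant of $\Omega\mapsto g_\Omega(\mathbf x)$ through inner and outer subnetworks and three auxiliary sequences. The probabilistic part is then referred to [11], where it rests on entropy estimates and a chaining bound. We know of no other proof.

Complexity bounds that do not depend on the width are available for coordinatewise activations: see [4] and [9] for degree one, and [8], [10] and [12] for power activations. They do not cover the general activations allowed in [1]. Indeed, Daniely and Granot [2] and Magen and Shamir [7] show that general Lipschitz activations can produce much richer classes.

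**Contributions.**

(i) We prove [1, Theorem 3.1] with the same tuning parameter and no additional hypothesis. Homogeneity confines all layers to the unit ball, where the rescaled activations are 1-Lipschitz. The supremum of the noise process is then bounded by an integral of its gradient, so probability is needed only at one parameter value at a time. The only quoted results are Khintchine's inequality and the almost everywhere differentiability of Lipschitz functions.

(ii) The proof shows that "$n$ large enough" can be taken to mean $\log(2n)\ge\sqrt{P/\log(2P)}$, where $P$ is the number of parameters. A counterexample shows that a condition of nearly this size is unavoidable under the hypotheses of [1].

(iii) For coordinatewise activations, we show that the conclusion holds for every $n\ge1$.

The gradient bound in (i) is a form of Morrey's inequality, and we include its classical proof (compare [3, Chapter 7]). Bounding random fields through Sobolev embeddings goes back at least to Yurinskii [14], and Gonon *et al.* [5] use this idea for network approximation. The simplification comes from combining it with the rescaling.

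Section 2 defines the estimator and reduces the problem to a bound on the effective noise. Section 3 states the results, and Section 4 discusses them. The complete proof of the main theorem is in Appendices A.1 and A.2. Appendices A.3 and A.4 prove the two supplementary results and are not needed for it.

## 2. Framework and statistical guarantee

### 2.1. The scale-regularized estimator

Write $|\cdot|$ for the Euclidean norm and put

$$P=\sum_{l=0}^Lp_{l+1}p_l\ge2,\qquad \|\Omega\|_F^2=\sum_{l=0}^L\|W^l\|_F^2 .$$

We identify the parameter space, with this norm, with Euclidean $\mathbb R^P$. For a regularizer $h\colon\mathbb R^P\to[0,\infty)$, let $\mathcal A_h=\{\Omega\colon h(\Omega)\le1\}$. The estimator of [1] and [11] with tuning parameter $\lambda\ge0$ is

$$(\hat\kappa_h,\hat\Omega_h)\in\operatorname*{arg\,min}_{\kappa\ge0,\ \Omega\in\mathcal A_h}\Big\{\frac1n\sum_{i=1}^n\big(y_i-\kappa g_\Omega(\mathbf x_i)\big)^2+\lambda\kappa\Big\}. \tag{2.1}$$

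All statements below apply to every minimizer.

### 2.2. Prediction error and effective noise

For a function $g$ on $\mathbb R^d$, let $\|g\|_n^2=n^{-1}\sum_ig(\mathbf x_i)^2$ and $\operatorname{err}(g)=\|g-g_*\|_n$. The noise process and the effective noise are

$$Z(\Omega)=\frac2n\sum_{i=1}^n\epsilon_i\,g_\Omega(\mathbf x_i),\qquad z_h=\sup_{\Omega\in\mathcal A_h}|Z(\Omega)|.$$

The following deterministic reduction comes from [11, Theorem 2]. We prove it in Appendix A.1.

**Theorem 2.1.** *If $z_h\le\lambda$, then*

$$\operatorname{err}^2(\hat\kappa_hg_{\hat\Omega_h})\le\inf_{\kappa\ge0,\ \Omega\in\mathcal A_h}\big\{\operatorname{err}^2(\kappa g_\Omega)+2\lambda\kappa\big\}. \tag{2.2}$$

## 3. The guarantee for $l_\beta$-regularization, $\beta\in[1,2]$

From now on $h(\Omega)=\|\Omega\|_F^\beta$. For every $\beta$, the set $\mathcal A_h$ is the closed unit ball of $\mathbb R^P$. In particular, it coincides with the sets denoted $\mathcal A_\beta$ and $\mathcal A_1$ in [1].

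**Assumption 3.1.** There are $k>1$ and $M_k>1$ such that each $\mathbf f^l$ is non-negative homogeneous of degree $k$, so that $\mathbf f^l(\mathbf 0)=\mathbf 0$, and

$$|\mathbf f^l(\mathbf z)-\mathbf f^l(\mathbf z')|\le M_k\big(|\mathbf z|^{k-1}+|\mathbf z'|^{k-1}+1\big)|\mathbf z-\mathbf z'|\qquad\text{for all }\mathbf z,\mathbf z'. \tag{3.1}$$

**Assumption 3.2.** The $\epsilon_i$ are independent and centered, and there are $K_1,\gamma_1>0$ with $K_1^2(\mathbb Ee^{\epsilon_i^2/K_1^2}-1)\le\gamma_1^2$ for all $i$.

These are the assumptions of [1], except that we do not require the activations to be positive definite. The tuning parameter in [1] is expressed through

$$\begin{aligned}B(\mathbf x)={}&2^{L-1+\frac{(L+6)k^{L+3}}{(k-1)^2}}M_k^{\frac{(L+7)k^{L+3}}{k-1}}\Big(\frac2L\Big)^{L/2}\Big(1+\big(|\mathbf x|^{k-1}+|\mathbf x|^{(k-1)k^{L+1}}\big)^2\Big)\\&\times\Big(1+2^{\frac{L^2(L+10)k^{L+2}}{(k-1)^2}}M_k^{\frac{(3L^2+1)Lk^{L+2}}{k-1}}\big(|\mathbf x|+|\mathbf x|^{Lk^{L+1}}\big)^L\Big)\big(|\mathbf x|+|\mathbf x|^{k^L}\big)\end{aligned}$$

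and

$$\Lambda_n=M_k^L\,\|B\|_n\sqrt{L\log(2P)}\,\frac{\log(2n)}{\sqrt n}.$$

Our main result is [1, Theorem 3.1], with an explicit threshold and with failure probability $1/(2n)$ in place of $1/n$. Its proof is in Appendix A.2.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $a$, depending only on $K_1$ and $\gamma_1$, such that if $\lambda\ge a\Lambda_n$ and*

$$\log(2n)\ge\sqrt{P/\log(2P)}, \tag{3.2}$$

*then (2.2) holds with probability at least $1-1/(2n)$.*

Evaluating the infimum at a true parameter recovers [1, Corollary 3.1].

**Corollary 3.1.** *In Theorem 3.1, let $\lambda=a\Lambda_n$. Suppose that $g_*=\kappa_*g_{\Omega_*}$ at the inputs, with $\kappa_*\ge0$ and $\Omega_*\in\mathcal A_h$. Then $\operatorname{err}^2(\hat\kappa_hg_{\hat\Omega_h})\le2a\kappa_*\Lambda_n$ with probability at least $1-1/(2n)$.*

The threshold (3.2) is large, but no proof can remove it. Even when $L$, $k$, $M_k$ and the noise distribution are fixed, the logarithm of the threshold cannot be reduced by more than a factor of order $\log P$.

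**Proposition 3.1.** *For every $k>1$ and $a>0$ there is $c>0$ such that, for arbitrarily large $P$, the following exist:*

- *an architecture with $L=1$ and $P$ parameters, whose activation satisfies Assumption 3.1 with $M_k=2k+1$, has non-negative coordinates, and vanishes only at $\mathbf 0$;*
- *a sample size $n$ with $\log n\ge c\sqrt P/(\log P)^{3/2}$, and inputs with $1\le|\mathbf x_i|\le\sqrt2$.*

*For these choices, with $g_*=0$, standard normal noise and $\lambda=a\Lambda_n$, inequality (2.2) fails with probability at least $1/2$.*

**Remark 3.1.** Proposition 3.1 is consistent with [1], where the threshold is unspecified. It shows that the factor $\sqrt{\log(2P)}$ cannot be read as a guarantee uniform in $P$. In [11] that factor comes from the entropy of an $\ell_1$ ball, which is much smaller than that of the Euclidean ball.

Call $\mathbf f^l$ *coordinatewise* if it applies one scalar function $\varphi_l$ to each coordinate. The examples $\max\{t,0\}^k$ given in [1] are of this form, and for such activations the obstruction disappears.

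**Proposition 3.2.** *If all activations are coordinatewise, then Theorem 3.1 holds for every $n\ge1$, without condition (3.2).*

## 4. Discussion

The proof of Theorem 3.1 uses only two facts about the network: it vanishes at $\Omega=0$, and it is Lipschitz in $\Omega$ on the unit ball. Polynomial growth of the activations causes no difficulty, because homogeneity factors it out exactly. The power $|\mathbf x|^{k^L}$ that remains is intrinsic, since multiplying all inputs by $t>0$ multiplies $z_h$ by $t^{k^L}$.

We have not revisited the out-of-sample bound [1, Theorem 3.2]. We also leave open the factor $\log P$ between (3.2) and Proposition 3.1.

## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof of Theorem 2.1

Insert (1.1) into (2.1) and expand the square. Up to a term independent of $(\kappa,\Omega)$, the objective equals

$$\operatorname{err}^2(\kappa g_\Omega)+\kappa\big(\lambda-Z(\Omega)\big). \tag{A.1}$$

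If $z_h\le\lambda$, the second summand lies in $[0,2\lambda\kappa]$. Comparing a minimizer with an arbitrary pair gives (2.2). $\square$

### A.2. Proof of Theorem 3.1

Put $S=1+k+\dots+k^{L-1}$ and $b(\mathbf x)=(3M_k)^S|\mathbf x|^{k^L}$. We have

$$L\le S\le \frac{k^L}{k-1}\le \frac{k^{L+3}}{(k-1)^2},\qquad \Big(\frac2L\Big)^{L/2}\ge2^{-L^2}\ge2^{-LS}.$$

Dropping the two factors of the form $1+\cdots$ from $B$ therefore gives

$$B(\mathbf x)\ge2^{(L+6)S}M_k^S\,2^{-LS}|\mathbf x|^{k^L}=(64M_k)^S|\mathbf x|^{k^L}\ge2^Lb(\mathbf x). \tag{A.2}$$

**Lemma A.1.** *Under Assumption 3.1, for all $\mathbf x\in\mathbb R^d$ and $\Omega,\Gamma\in\mathcal A_h$,*

$$|g_\Omega(\mathbf x)-g_\Gamma(\mathbf x)|\le\sqrt{L+1}\,b(\mathbf x)\,\|\Omega-\Gamma\|_F\le B(\mathbf x)\,\|\Omega-\Gamma\|_F .$$

*Proof.* By (3.1), the map $\tilde{\mathbf f}^l=\mathbf f^l/(3M_k)$ is 1-Lipschitz on the unit ball, and it fixes $\mathbf 0$. Let $\tilde g_\Omega$ be the network with these activations, and write $\mathbf x=|\mathbf x|\mathbf u$ with $|\mathbf u|=1$. By homogeneity,

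$$g_\Omega(\mathbf x)=b(\mathbf x)\,\tilde g_\Omega(\mathbf u). \tag{A.3}$$

Set $\mathbf z_0=W^0\mathbf u$ and $\mathbf z_l=W^l\tilde{\mathbf f}^l(\mathbf z_{l-1})$, so that $\mathbf z_L=\tilde g_\Omega(\mathbf u)$. Define $\mathbf z_l'$ in the same way from $\Gamma=(V^L,\dots,V^0)$. Every weight matrix has norm at most one, so all these vectors lie in the unit ball. Hence

$$|\mathbf z_0-\mathbf z_0'|\le\|W^0-V^0\|_F,\qquad |\mathbf z_l-\mathbf z_l'|\le|\mathbf z_{l-1}-\mathbf z_{l-1}'|+\|W^l-V^l\|_F .$$

Summing and applying the Cauchy–Schwarz inequality gives the first bound. The second follows from (A.2). $\square$

Recall that a Lipschitz function on a Euclidean ball is differentiable almost everywhere (Rademacher's theorem). Let $\mu$ be the uniform probability measure on the ball $\mathcal A_h\subset\mathbb R^P$.

**Lemma A.2.** *If $F\colon\mathcal A_h\to\mathbb R$ is Lipschitz, $F(0)=0$ and $q\ge2P$, then*

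$$\sup_{\mathcal A_h}|F|\le8G,\qquad\text{where } G=\Big(\int|\nabla F|^q\,d\mu\Big)^{1/q}.$$

*Proof.* Fix $\Omega\in\mathcal A_h$. For $0<t\le1$, the map $\Gamma\mapsto\Gamma_t=\Omega+t(\Gamma-\Omega)$ sends the ball into itself and has Jacobian $t^P$. Hölder's inequality and a change of variables give

$$\int|\nabla F(\Gamma_t)|\,\mu(d\Gamma)\le t^{-P/q}G\le t^{-1/2}G .$$

By Fubini's theorem, for almost every $\Gamma$ the function $F$ is differentiable at $\Gamma_t$ for almost every $t$. We may therefore integrate along the segment from $\Omega$ to $\Gamma$, whose length is at most 2:

$$\Big|F(\Omega)-\int F\,d\mu\Big|\le2\int_0^1\!\!\int|\nabla F(\Gamma_t)|\,\mu(d\Gamma)\,dt\le4G .$$

The same bound holds at $\Omega=0$, and the triangle inequality finishes the proof. $\square$

For a random variable or vector $X$, write $\|X\|_{\mathbb L^q}=(\mathbb E|X|^q)^{1/q}$. We use Khintchine's inequality in its sub-Gaussian form [13, Propositions 2.5.2 and 2.6.1]: if the $\epsilon_i$ are independent and centered with $\mathbb Ee^{\epsilon_i^2/\sigma^2}\le2$, then for all real $v_i$ and all $q\ge2$,

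$$\Big\|\sum_i\epsilon_iv_i\Big\|_{\mathbb L^q}\le C\sqrt q\,\Big(\sum_i|v_i|^2\Big)^{1/2}, \tag{A.4}$$

where $C$ is an absolute multiple of $\sigma$. Under Assumption 3.2 we may take $\sigma=\max\{K_1,\gamma_1\}$, because convexity gives $e^{t^2/\sigma^2}-1\le(K_1/\sigma)^2(e^{t^2/K_1^2}-1)$. Inequality (A.4) also holds for Euclidean vectors $v_i$: apply it to each coordinate and use $\|X\|_{\mathbb L^q}^2\le\sum_j\|X_j\|_{\mathbb L^q}^2$, which is the triangle inequality in $\mathbb L^{q/2}$.

*Proof of Theorem 3.1.* Take $a=62C$ and $q=2\log(2P)\log^2(2n)$. Condition (3.2) says exactly that $q\ge2P$. Also $q\ge\log(2n)$, since $P\ge2$.

For all $\Omega$ outside a null set that does not depend on the noise, the gradients $\nabla_\Omega g_\Omega(\mathbf x_i)$ exist. By Lemma A.1 they have norm at most $B(\mathbf x_i)$. For each such $\Omega$, (A.4) gives

$$\|\nabla Z(\Omega)\|_{\mathbb L^q}\le2C\|B\|_n\sqrt{q/n}.$$

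Since $Z$ is Lipschitz and $Z(0)=0$, Lemma A.2 and Fubini's theorem yield

$$\|z_h\|_{\mathbb L^q}\le8\Big(\int\mathbb E|\nabla Z|^q\,d\mu\Big)^{1/q}\le16C\|B\|_n\sqrt{q/n}\le16\sqrt2\,C\Lambda_n\le\lambda/e .$$

By Markov's inequality, $\mathbb P(z_h>\lambda)\le e^{-q}\le1/(2n)$. Theorem 2.1 completes the proof. $\square$

### A.3. Proof of Proposition 3.1

As in [2] and [7], the first layer encodes both an input and a labeling of all inputs, and the activation reads off the label. We make the activation homogeneous and then repeat the inputs.

*The activation.* The unit ball of $\mathbb R^N$ contains $2^N$ points at mutual distance at least $1/2$. Indeed, the balls of radius $1/2$ around a maximal such set cover the unit ball, and one compares volumes.

Let $r$ be a large integer, $m=2^r$ and $\delta=1/(4\sqrt r)$. Choose such points $\mathbf u_1,\dots,\mathbf u_m$ in $\mathbb R^r$, and such points $\mathbf v_s$ in $\mathbb R^m$ indexed by the subsets $s\subset\{1,\dots,m\}$. The points $\mathbf w_{s,j}=(\mathbf v_s,\mathbf u_j/\sqrt r)$ have norm at most $\sqrt2$ and mutual distance at least $2\delta$. On $\mathbb R^{1+m+r}$ define

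$$\mathcal C=\{t(1,\mathbf w_{s,j})\colon t\ge0,\ j\notin s\},\qquad \psi(\mathbf z)=\min\{\operatorname{dist}(\mathbf z,\mathcal C),\ \delta|z_1|\}.$$

The function $\psi$ is 1-Lipschitz and homogeneous of degree one. For two distinct points $\mathbf w,\mathbf w'$ of our family and $t\ge0$,

$$2\delta\le|\mathbf w-\mathbf w'|\le|\mathbf w-t\mathbf w'|+\sqrt2\,|1-t|\le2\,|(1,\mathbf w)-t(1,\mathbf w')|.$$

It follows that $\psi(1,\mathbf w_{s,j})=\delta\,\mathbf 1\{j\in s\}$. Put

$$\mathbf f^1(\mathbf z)=\big(|z_1|^{k-1}\psi(\mathbf z),\ |\mathbf z|^k,\ 0,\dots,0\big).$$

This map is homogeneous of degree $k$, has non-negative coordinates and vanishes only at $\mathbf 0$.

To check (3.1), suppose that $\alpha=|z_1|\ge\alpha'=|z_1'|$. Since $0\le\psi(\mathbf z')\le\alpha'$, the first coordinates of $\mathbf f^1(\mathbf z)$ and $\mathbf f^1(\mathbf z')$ differ by at most

$$\alpha^{k-1}|\mathbf z-\mathbf z'|+\big(\alpha^{k-1}-(\alpha')^{k-1}\big)\alpha'\le\alpha^{k-1}|\mathbf z-\mathbf z'|+\alpha^k-(\alpha')^k\le(k+1)|\mathbf z|^{k-1}|\mathbf z-\mathbf z'|.$$

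The second coordinates differ by at most $k\max\{|\mathbf z|,|\mathbf z'|\}^{k-1}|\mathbf z-\mathbf z'|$. So (3.1) holds with $M_k=2k+1$.

*The network.* Take $d=1+r$ and $p_1=1+m+r$, so that $P=(1+m+r)(r+2)$. Define $\Omega_s$ by

$$W^0(t,\mathbf u)=\tfrac12\big(t,\ t\mathbf v_s,\ \mathbf u/\sqrt r\big),\qquad W^1\mathbf z=\tfrac12z_1 .$$

Then $\|\Omega_s\|_F^2\le\frac34+\frac14=1$ and $g_{\Omega_s}(1,\mathbf u_j)=2^{-k-1}\delta\,\mathbf 1\{j\in s\}$.

*The sample.* Let $n=2^\nu$ with $\nu=\lfloor c_1\sqrt m/r\rfloor$, where $c_1=c_1(a,k)>0$ is fixed below. Since $P\asymp mr$ and $\log P\asymp r$, we have $\log n\asymp\sqrt P/(\log P)^{3/2}$ as $r\to\infty$. For large $r$ we have $\nu\ge r$, so $m$ divides $n$.

Use each input $(1,\mathbf u_j)$ exactly $n/m$ times. The noise variables at this input sum to $\sqrt{n/m}\,\eta_j$, where the $\eta_j$ are independent standard normal variables. Because $\mathbb E\max\{\eta_j,0\}=(2\pi)^{-1/2}>1/4$, the law of large numbers gives $\sum_j\max\{\eta_j,0\}\ge m/4$ with probability at least $1/2$ for large $r$. On this event, the choice $s=\{j\colon\eta_j>0\}$ gives

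$$Z(\Omega_s)=\frac{2^{-k}\delta}{\sqrt{mn}}\sum_{j\in s}\eta_j\ge2^{-k-4}\sqrt{\frac m{rn}} .$$

On the other hand, $\|B\|_n$ is bounded in terms of $k$. Hence, for some $C_1=C_1(a,k)$,

$$\lambda=a\Lambda_n\le C_1\frac{\sqrt r\,\nu}{\sqrt n}\le C_1c_1\sqrt{\frac m{rn}} .$$

Choose $c_1=2^{-k-5}/C_1$. Then $Z(\Omega_s)>\lambda$ on the event above, so (A.1) is negative at $(\kappa,\Omega_s)$ for small $\kappa>0$. As $g_*=0$, any pair with zero prediction error gives (A.1) the value $\lambda\kappa\ge0$. Every minimizer therefore has positive prediction error, whereas the right-hand side of (2.2) is zero. $\square$

### A.4. Proof of Proposition 3.2

We replace Lemma A.2 by the layer-peeling argument of [4] and [9], which is applied to power activations in [10]. Let $\rho_1,\dots,\rho_n$ be independent uniform signs, independent of the noise.

We quote two inequalities. Let $T\subset[-1,1]^n$, $c_1,\dots,c_n\in\mathbb R$ and $q\ge1$, and let $\varphi$ be 1-Lipschitz on $[-1,1]$ with $\varphi(0)=0$. Then

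$$\Big\|\sup_{t\in T}\Big|\sum_i\epsilon_ic_it_i\Big|\Big\|_{\mathbb L^q}\le2\Big\|\sup_{t\in T}\Big|\sum_i\rho_i\epsilon_ic_it_i\Big|\Big\|_{\mathbb L^q}, \tag{A.5}$$

$$\Big\|\sup_{t\in T}\Big|\sum_i\rho_ic_i\varphi(t_i)\Big|\Big\|_{\mathbb L^q}\le2\Big\|\sup_{t\in T}\Big|\sum_i\rho_ic_it_i\Big|\Big\|_{\mathbb L^q}. \tag{A.6}$$

The first is symmetrization [6, Lemma 6.3]. The second is the contraction principle [6, Theorem 4.12] for the maps $t\mapsto c_i\varphi(t/c_i)$, $c_i\ne0$, with $\varphi$ continued by constants outside $[-1,1]$.

Keep the notation of (A.3), and write $\mathbf x_i=|\mathbf x_i|\mathbf u_i$ with $|\mathbf u_i|=1$. The function $\tilde\varphi_l=\varphi_l/(3M_k)$ is 1-Lipschitz on $[-1,1]$ and vanishes at zero. Let $\mathcal G_l$ consist of the functions

$$\mathbf u\mapsto\mathbf w^\top\tilde{\mathbf f}^l\big(W^{l-1}\cdots\tilde{\mathbf f}^1(W^0\mathbf u)\big),\qquad |\mathbf w|\le1,\quad\|W^j\|_F\le1,$$

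and let $\mathcal G_0$ consist of the linear forms of norm at most one. All these functions are bounded by one on the unit sphere. Put

$$R_l=\Big\|\sup_{g\in\mathcal G_l}\Big|\sum_i\rho_i\epsilon_i\,b(\mathbf x_i)\,g(\mathbf u_i)\Big|\Big\|_{\mathbb L^q},\qquad q=3\log(2n)\ge2 .$$

Let $g\in\mathcal G_l$ with $l\ge1$, and let $\mathbf v_j$ be the rows of its matrix $W^{l-1}$. By homogeneity and the Cauchy–Schwarz inequality,

$$g=\sum_jw_j|\mathbf v_j|^k\,\tilde\varphi_l\circ g_j\quad\text{with }g_j\in\mathcal G_{l-1},\qquad \sum_j|w_j||\mathbf v_j|^k\le\sum_j|w_j||\mathbf v_j|\le1 .$$

Thus the supremum over $\mathcal G_l$ is at most the supremum over $\tilde\varphi_l\circ\mathcal G_{l-1}$. Applying (A.6) conditionally on the noise gives $R_l\le2R_{l-1}$.

The variables $\rho_i\epsilon_i$ satisfy Assumption 3.2, so the vector form of (A.4) gives $R_0\le C\sqrt{qn}\,\|b\|_n$. By (A.3), (A.5) and (A.2),

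$$\|z_h\|_{\mathbb L^q}\le\frac4nR_L\le4C\,2^L\|b\|_n\sqrt{q/n}\le4C\|B\|_n\frac q{\sqrt n}\le12C\Lambda_n\le\lambda/e .$$

Markov's inequality gives $\mathbb P(z_h>\lambda)\le e^{-q}\le1/(2n)$, and Theorem 2.1 applies. $\square$
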